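# Optimal polynomial-time domain reduction for conservative constraint languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighbourhood substitution and its strengthenings delete values from a CSP instance without changing its satisfiability. We determine how far a polynomial-time rule can be guaranteed to go, for every finite constraint language in the conservative setting, in which domains are arbitrary sets of values. A condition on polymorphisms singles out certain sets of values, which we call rigid. One algorithm, polynomial in both the number of variables and the domain size, reduces all domains of a binary instance to rigid sets without being told the language. A second does the same for non-binary instances of bounded domain size and arity. Conversely, unless P = NP, no polynomial-time algorithm can always delete even one value from a rigid domain with at least two values. Both algorithms rest on a form of snake substitution in which a repair may travel any distance.

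## 1 Introduction

A value can be removed from a domain of a constraint satisfaction problem (CSP) for two kinds of reason. It may belong to no solution, as when it is removed by arc consistency [22]. Or every solution that uses it may be convertible into one that does not, as in neighbourhood substitution [15]. Several stronger rules of the second kind are known. Cohen, Cooper, Escamocher and Živný [12] classified those defined by forbidding an irreducible existential pattern. Cooper [13] introduced snake substitution, which also repairs the neighbours of the variable, and conditioned substitution, in which the replacement depends on another variable. He combined them in a rule called SCSS.

Each of these rules goes one step further than its predecessors. We ask where this progression ends: *which domains can be reduced in polynomial time, by any method at all?*

We answer the question for each finite constraint language $\Gamma$. Since eliminating values creates new domains, we allow a domain to be any set of values; this is known as the conservative setting. Bulatov's dichotomy [8] identifies the languages whose instances can be solved in polynomial time. It does not say what domain reduction can achieve for the NP-hard languages, which is where such reduction is needed.

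We define a family of *$\Gamma$-rigid* sets of values, closed under taking subsets, and prove the following.

- In polynomial time, every domain of an instance over $\Gamma$ can be reduced to a $\Gamma$-rigid set while preserving satisfiability. For binary instances a single algorithm does this for all languages, in time polynomial in the instance size with no bound on the domain size (Theorem 2). For higher arities, one algorithm serves all languages of a given domain size and arity (Theorem 3).
- If $L$ is $\Gamma$-rigid and $|L|\ge 2$ then, unless P = NP, no polynomial-time algorithm can always eliminate a value from a given variable with domain $L$ (Theorem 4).

Let $\rho(\Gamma)$ be the size of a largest rigid set. The search space of an $n$-variable instance can thus be cut to $\rho(\Gamma)^n$. If $\rho(\Gamma)\ge2$ and P ≠ NP, no polynomial-time domain reduction guarantees $\rho(\Gamma)^{n-n^\varepsilon}$, for any $\varepsilon>0$. The tractable side of Bulatov's dichotomy is the case $\rho(\Gamma)=1$.

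Known rules can be far from this optimum. Section 4 gives NP-hard languages with $\rho(\Gamma)=3$ for which SCSS leaves arbitrarily large domains, even when every value belonging to no solution has been removed. Optimality here refers to the guarantee over all instances of a language. On a particular instance another rule may delete further values. Our running times are also polynomials of much higher degree than those in [13].

Bordeaux, Cadoli and Mancini [7] showed that deciding whether a *given* value is removable is intractable in general. That leaves open whether one can always find *some* removable value. Closest in spirit to our work is the recent paper of Greilhuber et al. [17], who use domain reduction to obtain conditionally optimal algorithms parameterised by treewidth. Their languages are finite-valued apart from unary constraints, so the hard constraints studied here are not covered. Our proofs use the CSP dichotomy theorem [9,27], the bounded-width theorem [4] and the hardness of hypergraph colouring [14]. Other borrowed ideas are credited where they appear.

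Section 2 defines rigid sets and snakes of unbounded length. Section 3 proves that snakes give a valid elimination rule, and Section 4 contains examples. Section 5 shows that the rule can be applied in polynomial time until all domains are rigid. Section 6 proves that going further is NP-hard.

## 2 Definitions

A *CSP instance* $I$ consists of

- a finite set $X$ of variables,
- a finite domain $\mathcal D(v)$ for each $v\in X$, and
- a finite list of constraints, where a constraint $C$ has a non-empty *scope* $V\subseteq X$ and is an explicitly listed set of tuples $r\in\prod_{v\in V}\mathcal D(v)$.

The *arity* of $C$ is $|V|$, and $I$ is *binary* if all arities are at most 2. A *solution* is an assignment to $X$ whose restriction to each scope belongs to the corresponding constraint.

Eliminating a value also deletes the tuples that use it. An elimination is *safe* if it does not change the satisfiability of $I$. We write $I[x=c]$ for the result of eliminating all values of $x$ except $c$.

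A *language* $\Gamma$ is a finite set of relations on a finite set $A$. An instance is *over* $\Gamma$ if its domains are subsets of $A$ and each constraint has the form
$$\Big\{r\in\textstyle\prod_{v\in V}\mathcal D(v) : (r(v_1),\dots,r(v_k))\in R\Big\},$$
where $R\in\Gamma$ and $V=\{v_1,\dots,v_k\}$; the $v_i$ need not be distinct. An instance over $\Gamma$ remains so after any elimination.

An operation on $A$ is a *polymorphism* of $\Gamma$ if, applied coordinatewise to tuples of any $R\in\Gamma$, it yields a tuple of $R$. It is *conservative* if it always returns one of its arguments.

A *polymorphism of an instance* is a family $f=(f_v)_{v\in X}$ of operations $f_v:\mathcal D(v)^k\to\mathcal D(v)$ which preserves each constraint in the same sense. It is *idempotent* if $f_v(p,\dots,p)=p$ for all $v$ and $p$. A conservative polymorphism of $\Gamma$ restricts to a polymorphism of every instance over $\Gamma$.

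**Definition 1.** A conservative polymorphism $g:A\times(A^\ell)^6\to A$ of $\Gamma$, where $\ell\ge1$, is *balanced of order $\ell$* if, for all $p\in A$ and $Y,Z\in A^\ell$,
$$g(p;Y,Y,Z,Z,Z,Y)=g(p;Y,Z,Y,Z,Y,Z)=g(p;Z,Y,Y,Y,Z,Z).\tag{1}$$
We write $\hat g(p;Y)$ for $g(p;Y,Y,Y,Y,Y,Y)$.

These are Olšák's identities [25], applied to blocks of arguments, with one extra argument $p$ that stands for the value to be replaced. Read position by position, the three expressions in (1) list the six non-constant triples over $\{Y,Z\}$. Hence the projection onto $p$ is balanced, and no other projection is when $|A|\ge2$.

**Definition 2.** A set $L\subseteq A$ is *$\Gamma$-rigid* if $\hat g(p;Y)=p$ for every balanced polymorphism $g$, of any order $\ell$, and all $p\in L$, $Y\in L^\ell$. We write $\rho(\Gamma)$ for the largest size of a $\Gamma$-rigid set.

Sets with at most one element are rigid, and so are subsets of rigid sets. The following normal form shows that rigidity can be decided by a finite search.

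**Lemma 1.** *If $L$ is not rigid, then its elements can be listed as $b,a,c_1,\dots,c_m$, with $m\ge0$, so that some balanced polymorphism $g$ of order $m+1$ satisfies $\hat g(b;a,c_1,\dots,c_m)=a$.*

*Proof.* Let $\hat g_0(b;Y_0)=a\ne b$, where $g_0$ is balanced and $b$ and the entries of $Y_0$ lie in $L$. Then $a\in L$ by conservativity. Let $c_1,\dots,c_m$ be the other elements of $L$. For $p\in A$ and $Y\in A^{m+1}$, obtain $\sigma(p,Y)$ from $Y_0$ by simultaneously replacing $b$ by $p$ and $a,c_1,\dots,c_m$ by the respective entries of $Y$. Take
$$g(p;Y_1,\dots,Y_6)=g_0(p;\sigma(p,Y_1),\dots,\sigma(p,Y_6)).\qquad\square$$

We now define the elimination rule, which makes no reference to a language. A *move* of $I$ is a triple $(v,p,u)$ with $p,u\in\mathcal D(v)$ and $p\neq u$, read as "replace $p$ by $u$ at $v$". For a set $M$ of moves, put
$$f^M_v(p,u)=\begin{cases}u&\text{if }(v,p,u)\in M,\\ p&\text{otherwise.}\end{cases}$$
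Call $M$ *closed* if $f^M$ is a polymorphism of $I$. The set of all moves is closed. An intersection of closed sets is closed, because $f_v^{M\cap N}(p,u)=f_v^M(p,f_v^N(p,u))$.

**Definition 3.** The *snake* of a move $(x,b,a)$ is the least closed set containing it.

In a binary instance, $M$ is closed exactly when, for each constraint $C$ on two variables $v,w$ (taken in either order),
$$(v,p,u)\in M\ \wedge\ (p,q),(u,z)\in C\ \wedge\ (u,q)\notin C\ \Longrightarrow\ (w,q,z)\in M.$$
That is, if replacing $p$ by $u$ creates a conflict with $q$, then $q$ may be replaced by any support of $u$. The snake is therefore found by graph search, in what is essentially the pair digraph of Hell and Rafiey [19].

When domain size and arity are bounded, the snake is also computable in polynomial time. Starting from the single move, repeatedly choose a constraint and enlarge the set of moves on its scope to the least superset that preserves that constraint.

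**Definition 4.** Let $M$ be the snake of $(x,b,a)$. The *snake instance* $S$ has a variable $(v,p)$ for each $v\in X$ and $p\in\mathcal D(v)$, with domain
$$E(v,p)=\{p\}\cup\{u:(v,p,u)\in M\}.$$
For each constraint $C$ of $I$, with scope $V$, and each $r\in C$, it has a constraint $C^r$ on the variables $(v,r(v))$, $v\in V$. This constraint requires their values to form a tuple of $C$.

A solution of $S$ chooses a replacement for every value of $I$ in such a way that allowed tuples remain allowed. If $I$ is binary then so is $S$.

## 3 Value elimination

Solving the snake instance, with $b$ replaced by $a$, yields an elimination whichever way the answer falls.

**Theorem 1.** *Let $S$ be the snake instance of a move $(x,b,a)$ of $I$, and let $S^*=S[(x,b)=a]$. If $S^*$ is satisfiable, then eliminating $b$ from $\mathcal D(x)$ is safe. Otherwise, eliminating $a$ from $\mathcal D(x)$ is safe.*

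*Proof.* Let $\varphi$ be a solution of $S^*$ and let $s$ be a solution of $I$ with $s(x)=b$. Put $s'(v)=\varphi(v,s(v))$. For each constraint $C$ with scope $V$, the constraint $C^r$ with $r=s|_V$ ensures that $s'|_V\in C$. Thus $s'$ is a solution with $s'(x)=a$, and eliminating $b$ is safe.

Now let $s$ be a solution of $I$ with $s(x)=a$. Put $\varphi(v,p)=f^M_v(p,s(v))$, where $M$ is the snake. This value lies in $E(v,p)$. On the scope of $C^r$ we obtain $f^M(r,s|_V)$, which belongs to $C$ because $M$ is closed. Since $\varphi(x,b)=a$, the assignment $\varphi$ solves $S^*$. So if $S^*$ is unsatisfiable, no solution of $I$ assigns $a$ to $x$. $\square$

Looking for a consistent family of self-maps by solving an auxiliary CSP is an idea of Maróti [23], also used in [9]. A similar two-sided argument underlies the dichotomy of Guzmán-Pro and Martin for restricted CSPs [18]. What we have to show is that the auxiliary problem is tractable often enough, even when $I$ belongs to an NP-hard language.

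## 4 Examples

If $b$ is neighbourhood substitutable by $a$, the snake of $(x,b,a)$ consists of that move alone, and $S^*$ is solved by leaving all other values unchanged. At the other extreme, consider a cycle of equalities $x_1=x_2=\dots=x_n=x_1$ with $n\ge3$ and domains $\{1,\dots,q\}$, $q\ge2$. The snake of $(x_1,b,a)$ goes all the way round the cycle, and $S^*$ is solved by replacing $b$ by $a$ everywhere.

In this cycle every value belongs to a solution. Moreover SCSS eliminates nothing: changing $x_i$ forces a neighbour other than the conditioning variable to change, and this violates that neighbour's other constraint.

**Colouring.** Let $\Gamma$ consist of $\neq$ on $q\ge3$ colours. Its idempotent polymorphisms are projections [16], so every balanced polymorphism returns its first argument. Every set is rigid and $\rho(\Gamma)=q$.

**Colours and numbers.** Let $A$ consist of three colours and the numbers $1,\dots,q$. Let $\Gamma$ contain $\neq$ on the colours, $=$ and $\le$ on the numbers, and for each $t$ the relation "$y$ is a colour, $z$ is a number, and if $y$ is red then $z\ge t$". This language is NP-hard.

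Let $g(p;y_1,\dots,y_6)$ be the largest number among its arguments, or $p$ if they are all colours. This is a balanced polymorphism, so no set containing a number and another value is rigid. The set of colours is rigid, as above. Hence $\rho(\Gamma)=3$, whereas SCSS leaves domains of size $q$ on the cycle of equalities.

**Rigidity is not determined by pairs.** Let $A=\{1,2,3,4\}$ and let $\Gamma$ contain the restriction of $\neq$ to each three-element subset. All these subsets are rigid. Let $g$, of order 3, return 1 if all four values occur among its arguments and return its first argument otherwise. It is a balanced polymorphism with $\hat g(2;1,3,4)=1$, so $A$ is not rigid.

**A pair carrying a semilattice operation can be rigid.** Let $A=\{0,1,2,3\}$ and $B=\{1,2,3\}$, and let $\Gamma$ consist of
$$R=\{(0,0)\}\cup\{(i,j)\in B^2:i\ne j\},\qquad R'=\{(0,1)\}\cup B^2.$$
The binary operation returning its first non-zero argument, if there is one, and 0 otherwise is a polymorphism. It acts as $\max$ on $\{0,1\}$, so this pair is not a source of hardness in Bulatov's dichotomy.

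Nevertheless $\{0,1\}$ is rigid. By Lemma 1 it suffices to consider balanced $g$ of order 1. On $B$ such a $g$ returns its first argument. Applying $\hat g$ to $(1,2),(0,1)\in R'$ gives $(\hat g(1;0),2)\in R'$, so $\hat g(1;0)=1$. Suppose that $\hat g(0;1)=1$. The sixth power of a triangle is connected and $g$ preserves $R$, so $g(0;\cdot)$ maps $B^6$ into $B$. It is then an idempotent polymorphism of $\neq$, hence a projection, contradicting (1).

## 5 Complexity

We show that whenever some domain is not rigid, either a consistency test removes a value or some snake instance can be solved efficiently.

### 5.1 Polymorphisms and local consistency

An *Olšák polymorphism* of an instance is an idempotent polymorphism $o$ which satisfies, at each variable,
$$o(y,y,z,z,z,y)=o(y,z,y,z,y,z)=o(z,y,y,y,z,z).$$
A *WNU pair* (weak near-unanimity pair) consists of idempotent polymorphisms $\omega_3,\omega_4$ satisfying
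$$\omega_3(z,y,y)=\omega_3(y,z,y)=\omega_3(y,y,z)=\omega_4(z,y,y,y)=\dots=\omega_4(y,y,y,z).$$
By idempotence, both kinds of polymorphism survive the assignment of variables.

A *$k$-strategy* is a non-empty family of assignments to at most $k$ variables such that:

- each member satisfies all constraints whose scope it covers;
- the family is closed under restriction;
- each member on fewer than $k$ variables extends, within the family, to any further variable.

Every satisfiable instance has a $k$-strategy. For fixed $k$, enforcing strong $k$-consistency decides in polynomial time whether one exists.

We use three known results.

**(F1)** [9,27] Fix bounds on domain size and arity. Given an instance and an Olšák polymorphism of it, one can find a solution, or report that there is none, in polynomial time.

**(F2)** [2,4,21] A binary instance that has a WNU pair and a 3-strategy is satisfiable.

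**(F3)** [21,26] If no subalgebra of a finite idempotent algebra has an abelian quotient with more than one element, then the algebra has term operations satisfying the identities of a WNU pair.

The first two results are usually stated for a single algebra. For (F1), take the product of the finitely many algebras of the permitted sizes that have one idempotent Olšák operation; this is a fixed finite Taylor algebra. For (F2), take the product of the domains. In both cases each variable ranges over the product, and constraints inspect only the relevant coordinate.

About abelian algebras we need two standard facts. Their subalgebras are abelian. The term operations of a two-element idempotent abelian algebra are either the projections alone, or exactly the sums modulo 2 of an odd number of arguments.

The search for polymorphisms is itself a CSP. For an instance $J$, the *table instance* $T_O(J)$ has the same variables and scopes as $J$. The values of $v$ are the idempotent operations on $\mathcal D(v)$ that satisfy the Olšák identities. A tuple of such operations is allowed if it preserves the corresponding constraint of $J$. The solutions of $T_O(J)$ are therefore the Olšák polymorphisms of $J$. Define $T_W(J)$ in the same way for WNU pairs.

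The next lemma, and the method of adding one constraint at a time, follow work on detecting tractable languages [6,10,11].

**Lemma 2.**
*(a) If $J$ has an Olšák polymorphism then so does $T_O(J)$. If $J$ has a WNU pair then so does $T_W(J)$.*

*(b) For bounded domain size and arity, one can find an Olšák polymorphism of $J$, or report that there is none, in polynomial time.*

*Proof.* (a) An idempotent polymorphism $f$ of $J$ acts on operations $t_1,\dots,t_k$ on $\mathcal D(v)$ by forming the operation $\bar y\mapsto f_v(t_1(\bar y),\dots,t_k(\bar y))$. On pairs of operations it acts componentwise. The result is idempotent. It satisfies the required identities because these have exactly one operation symbol on each side. The action preserves the constraints of the table instance, since operations preserving a constraint are closed under composition. Finally, the actions of polymorphisms satisfy every identity that the polymorphisms satisfy.

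(b) Let $J_i$ retain only the first $i$ constraints. For $J_0$, use the maximum under any ordering of each domain. Suppose we have an Olšák polymorphism of $J_i$. By (a) we obtain one of $T_O(J_i)$, whose domains have bounded size. The next constraint of $T_O(J)$ has a bounded number of tuples. For each, assign its values in $T_O(J_i)$ and apply (F1). This finds a solution of $T_O(J_{i+1})$ if there is one. If there is none, $J$ has no Olšák polymorphism. $\square$

Suppose that a value $*_v$ is marked in each domain. Call a polymorphism $f$ *pointed* if $f_v(y_1,\dots,y_k)$ always belongs to $\{y_1,\dots,y_k,*_v\}$. Kazda [20] proved the conservative case of the following lemma, and our proof adapts his minimal-instance argument.

**Lemma 3.** *A binary instance with a pointed Olšák polymorphism has a WNU pair.*

*Proof.* Let $\mathcal P$ be the set of all pointed idempotent polymorphisms. It contains the projections and is closed under composition. Regard each domain as an algebra with operations $\mathcal P$. Singletons are subalgebras, as are all sets containing the marked value. It follows that:

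($\star$) every non-empty subalgebra $P$ of a domain has an element $p_0$ such that every subset of $P$ containing $p_0$ is a subalgebra.

Indeed, take $p_0=*_v$ if $*_v\in P$. Otherwise each $P'\subseteq P$ equals $P\cap(P'\cup\{*_v\})$, and any $p_0$ will do.

Suppose there is no WNU pair. By (F3), a subalgebra of the product of the domains has a non-constant homomorphism to an abelian algebra. Consider the fibres of its projection to the first factor; they are subalgebras by idempotence. Either the homomorphism is constant on each fibre, and so factors through that projection, or it is non-constant on a fibre, which embeds in the product of the other factors. By induction, a subalgebra $P$ of a single domain $\mathcal D(v_0)$ has such a homomorphism.

Choose $p_0\in P$ as in ($\star$), and an element with a different image. Together they form an abelian subalgebra, whose elements we rename 0 and 1. The Olšák polymorphism is not a projection on $\{0,1\}$. So $\mathcal P$ acts there as the odd sums modulo 2, and some $\mu\in\mathcal P$ acts as $y_1+y_2+y_3$.

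Let $J$ be the following binary instance, whose solutions are the ternary members of $\mathcal P$. It has a variable $(v,\bar y)$ for each $v$ and $\bar y\in\mathcal D(v)^3$. The domain is $\{y_1\}$ if $\bar y$ is constant and $\{y_1,y_2,y_3,*_v\}$ otherwise. For each constraint $C$ with scope $V$ and all $r_1,r_2,r_3\in C$, the variables $(v,(r_1(v),r_2(v),r_3(v)))$, $v\in V$, must take values forming a tuple of $C$.

The *trace* of a solution of $J$ is its triple of values at $(v_0,100)$, $(v_0,010)$ and $(v_0,001)$. The traces are exactly $100$, $010$, $001$ and $111$. Shrink the domains of $J$ to subalgebras, of minimum total size, such that all four traces still occur. The solutions remain closed under $\mathcal P$. Since $\mu$ turns any three of the traces into the fourth, no further shrinking to subalgebras retains even three traces.

Suppose that a variable of the shrunken instance has a domain $P$ with $|P|\ge3$. The values it takes in solutions form a subalgebra, which by minimality is $P$. Choose $p_0$ as in ($\star$), and a solution in which the variable takes the value $p_0$. Choose solutions with the three other traces, and let $u_1,u_2,u_3$ be their values at this variable. For $i\ne j$, the subalgebra $\{p_0,u_i,u_j\}$ retains three traces, so it equals $P$. Hence $|P|=3$ and yet $p_0,u_1,u_2,u_3$ are pairwise distinct, which is impossible.

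All domains therefore have at most two values. Take the coordinatewise majority of solutions with traces $100$, $010$ and $001$. On any two variables it agrees with one of these three solutions, so it is a solution. Its trace is $000$, a contradiction. $\square$

### 5.2 Snakes in a domain that is not rigid

As Section 4 shows, a minimal non-rigid set may contain values other than the two involved in a move. We deal with these by conditioning the snake instance on them.

A *context* $K$ for $x=c$ is an arc-consistent part of $I[x=c]$. It consists of non-empty sets $K(v)\subseteq\mathcal D(v)$ with $K(x)=\{c\}$, and sets $K(C)\subseteq C$ such that $K(C)$ projects exactly onto $K(v)$ for each $v$ in the scope of $C$.

Given a snake instance $S$ and contexts $K_1,\dots,K_j$, define the *conditioned snake instance* $S_j$ as follows.

- Its variables are the triples $(v,p,\kappa)$ with $p\in\mathcal D(v)$ and $\kappa\in K_1(v)\times\dots\times K_j(v)$. The domain of $(v,p,\kappa)$ is $E(v,p)$, in which we mark $p$.
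- For each constraint $C$ with scope $V$, each $r\in C$ and all $k_i\in K_i(C)$, it has a copy of $C^r$ on the variables $(v,r(v),(k_1(v),\dots,k_j(v)))$, $v\in V$.

An empty product has one element, so $S_0=S$.

**Lemma 4.** *Let $I$ be an instance over $\Gamma$ with a domain that is not $\Gamma$-rigid. Then there are a variable $x$ and distinct values $b,a,c_1,\dots,c_m\in\mathcal D(x)$, with $m\ge0$, having the following property. For any contexts $K_i$ for $x=c_i$ $(1\le i\le m)$, the conditioned snake instance $S_m$ of the move $(x,b,a)$ has a pointed Olšák polymorphism.*

*Proof.* Among all subsets of all domains of $I$, choose a non-rigid set $L$ of minimum size, say $L\subseteq\mathcal D(x)$. Take $b,a,c_1,\dots,c_m$ and $g$ from Lemma 1. For $\kappa=(\kappa_1,\dots,\kappa_m)$, write $h(p,u,\kappa)=\hat g(p;u,\kappa)$. Every subset of a domain with fewer than $m+2$ elements is rigid. So, for arguments in a common domain,
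$$h(p,u,\kappa)=p\quad\text{unless }p,u,\kappa_1,\dots,\kappa_m\text{ are pairwise distinct.}\tag{2}$$

Define the polymorphism $h'(p,u,\kappa)=h(p,h(p,u,\kappa),\kappa)$. If $h(p,u,\kappa)\ne u$, then $h(p,u,\kappa)$ is $p$ or some $\kappa_i$, and (2) applies to the outer occurrence of $h$. Hence, within each domain,
$$h'(p,u,\kappa)=\begin{cases}u&\text{if }h(p,u,\kappa)=u,\\ p&\text{otherwise.}\end{cases}\tag{3}$$

Write $\mathbf K(v)=\prod_iK_i(v)$ and $\mathbf K(C)=\prod_iK_i(C)$. Let $N$ be the set of moves $(v,p,u)$ such that $h(p,u,\kappa)=u$ for all $\kappa\in\mathbf K(v)$. We claim that $N$ is closed.

Let $r,t\in C$. Starting from $t'=t$, run through all $k\in\mathbf K(C)$, each time replacing $t'$ by $h'(r,t',k)$. The tuple $t'$ stays in $C$. At each variable $v$ of the scope, $k(v)$ runs through all of $\mathbf K(v)$. By (3), $t'(v)$ remains $t(v)$ if $(v,r(v),t(v))\in N$. Otherwise it is eventually equal to $r(v)$, and then it stays so. The final tuple is $f^N(r,t)$, which proves the claim.

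Since $\mathbf K(x)=\{(c_1,\dots,c_m)\}$, the move $(x,b,a)$ belongs to $N$. Its snake $M$ is therefore contained in $N$. Using (2) for the case $u=p$, we obtain
$$h(p,u,\kappa)=u\quad\text{for all }u\in E(v,p)\text{ and }\kappa\in\mathbf K(v).\tag{4}$$

At the variable $(v,p,\kappa)$ of $S_m$, define
$$o(u_1,\dots,u_6)=f^M_v\Big(p,\ g\big(p;(u_1,\kappa),\dots,(u_6,\kappa)\big)\Big).$$
Its values lie in $E(v,p)$. It satisfies the Olšák identities by (1), and it is idempotent by (4). Applied to tuples $t_1,\dots,t_6$ of the copy of $C^r$ indexed by $k\in\mathbf K(C)$, it gives $f^M(r,g(r;(t_1,k),\dots,(t_6,k)))$. This belongs to $C$, because both $g$ and $f^M$ preserve $C$.

It remains to check that $o$ is pointed. The value of $g$ is $p$, some $u_i$ or some $\kappa_i$. If $\kappa_i\ne p$, then $h(p,\kappa_i,\kappa)=p$ by (2), so $\kappa_i\notin E(v,p)$ by (4). In that case $f^M_v(p,\kappa_i)=p$. Thus $o$ always returns $p$ or some $u_i$. $\square$

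### 5.3 Applying the rule until convergence: binary instances

The instance $S_m$ may be exponentially large in the domain size. For binary instances it appears only in the analysis.

> **Algorithm 1.** Restart after each elimination. Stop when a complete pass eliminates nothing.
>
> 1. For each $x$ and $c\in\mathcal D(x)$: if $I[x=c]$ has no 5-strategy, eliminate $c$ from $\mathcal D(x)$.
> 2. For each move $(x,b,a)$, construct $S^*=S[(x,b)=a]$.
>    - If $S^*$ has no 3-strategy, eliminate $a$ from $\mathcal D(x)$.
>    - Otherwise assign the variables of $S^*$ in turn, each to any value that leaves a 3-strategy. If all are assigned, eliminate $b$ from $\mathcal D(x)$. If some variable has no such value, go on to the next move.

Step 1 removes only values that belong to no solution. In Step 2, $a$ is removed only if $S^*$ is unsatisfiable, and $b$ only after a solution of $S^*$ has been found. By Theorem 1, all eliminations are safe.

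With $n$ variables and domains of size at most $d$, there are at most $nd$ eliminations. Each pass makes at most $nd$ tests for a 5-strategy. It also examines at most $nd^2$ snake instances, each with at most $nd$ variables, without backtracking. The running time is polynomial in the size of $I$.

Suppose that the algorithm stops at an instance $I$ over $\Gamma$ with a non-rigid domain. Take $x,b,a,c_1,\dots,c_m$ from Lemma 4. Since Step 1 eliminates nothing, each $I[x=c_i]$ has a 5-strategy $H_i$. Let $K_i(v)$ be the set of values given to $v$ by members of $H_i$, and let $K_i(C)$ be the set of members defined exactly on the scope of $C$. These form a context for $x=c_i$.

By Lemmas 4 and 3, $S_m$ has a WNU pair. Write $\theta(v,p,\kappa)$ for its pair of operations at the variable $(v,p,\kappa)$. We now remove the dependence on $\kappa$.

**Lemma 5.** *In this situation, $S$ has a WNU pair.*

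*Proof.* Let $S^{(j)}$ retain only the first $j$ constraints of $S$. We prove by induction that each $S^{(j)}$ has a WNU pair. For $j=0$, use $\theta(v,p,\kappa)$ at $(v,p)$, with any $\kappa$.

Suppose that $S^{(j)}$ has a WNU pair. Let the next constraint be $C^r$, where $C$ has scope $V$, and choose $k_i\in K_i(C)$ for each $i$. Obtain $T$ from $T_W(S^{(j)})$ by making, for $v\in V$, the assignments
$$(v,r(v)):=\theta\big(v,r(v),(k_1(v),\dots,k_m(v))\big).$$
These operations preserve $C^r$, since $\theta$ preserves the corresponding constraint of $S_m$. Any solution of $T$ is therefore a WNU pair of $S^{(j+1)}$. By Lemma 2(a), $T$ has a WNU pair. By (F2), it suffices to exhibit a 3-strategy for $T$.

Let $U$ be a set of at most three variables of $S$. Let $\overline U\subseteq X$ consist of $V$ and the first components of the members of $U$, so that $|\overline U|\le5$. For each choice of $\tau_i\in H_i$ defined on $\overline U$ and extending $k_i$ $(1\le i\le m)$, include the assignment
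$$(v,p)\longmapsto\theta\big(v,p,(\tau_1(v),\dots,\tau_m(v))\big)\qquad((v,p)\in U).$$

This agrees with the assignments made in $T$. It satisfies each constraint whose scope lies in $U$: if that constraint comes from a constraint $C'$ of $I$, then each $\tau_i$ restricts to a member of $K_i(C')$, and $\theta$ preserves the corresponding constraint of $S_m$. The family is non-empty and closed under restriction. If $|U|\le2$ then $|\overline U|\le4$, so each $\tau_i$ extends to any further variable. Hence the family is a 3-strategy. $\square$

By Lemma 5 and (F2), an instance obtained from $S$ by assigning variables is satisfiable if and only if it has a 3-strategy. On the move $(x,b,a)$, Step 2 therefore either refutes $S^*$ or assigns all its variables. It eliminates $a$ or $b$, contradicting the assumption that the algorithm had stopped. This establishes the following theorem.

**Theorem 2.** *On any binary instance, Algorithm 1 makes only safe eliminations and runs in time polynomial in the size of the instance, with no bound assumed on the domain size. If the final instance is over a language $\Gamma$, and in particular if the input is, then all final domains are $\Gamma$-rigid.*

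### 5.4 Applying the rule until convergence: higher arities

Non-binary constraints can express linear equations, so local consistency no longer suffices. When domain size and arity are bounded, however, the conditioned snake instances have linear size and can be tested directly.

> **Algorithm 2.** Restart after each elimination. Stop when a complete pass eliminates nothing.
>
> 1. For each $x$ and $c\in\mathcal D(x)$: if enforcing generalised arc consistency on $I[x=c]$ leaves an empty domain, eliminate $c$ from $\mathcal D(x)$. Otherwise keep the resulting instance as the context for $x=c$.
> 2. For each $x$ and each sequence $b,a,c_1,\dots,c_m$ of distinct values in $\mathcal D(x)$, construct $S_0,\dots,S_m$ from the move $(x,b,a)$ and the contexts for $x=c_1,\dots,x=c_m$. If one of them has an Olšák polymorphism, let $S_j$ be the first.
>    - If $j>0$, eliminate $c_j$ from $\mathcal D(x)$.
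>    - If $j=0$, solve $S[(x,b)=a]$ by (F1), and eliminate $b$ or $a$ as in Theorem 1.

Each variable has a bounded number of sequences, so the algorithm runs in polynomial time by Lemma 2(b) and (F1).

For safety, only the case $j>0$ needs an argument. Suppose that $s$ is a solution with $s(x)=c_j$. Arc consistency preserves $s$, so $s(v)\in K_j(v)$ for each variable $v$, and $s|_V\in K_j(C)$ for each constraint $C$ with scope $V$. Take an Olšák polymorphism of $S_j$, and give the variable $(v,p,\kappa)$ of $S_{j-1}$ the operation used at $(v,p,(\kappa,s(v)))$. This is an Olšák polymorphism of $S_{j-1}$, contrary to the choice of $j$. Hence no solution assigns $c_j$ to $x$.

Finally, if Step 1 eliminates nothing and some domain is not rigid, Lemma 4 provides a sequence for which $S_m$ has an Olšák polymorphism. Step 2 then eliminates a value. We have obtained the following.

**Theorem 3.** *For any fixed bounds on domain size and arity, Algorithm 2 runs in polynomial time and makes only safe eliminations. If the input is over a language $\Gamma$, then all final domains are $\Gamma$-rigid.*

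## 6 Optimality of the eliminations

For a language $\Gamma$ and a set $L\subseteq A$ with $|L|\ge2$, let $\mathrm{Elim}(\Gamma,L)$ be the following problem. The input is a satisfiable instance over $\Gamma$ and a variable $x$ with $\mathcal D(x)=L$. The task is to name any one value whose elimination from $\mathcal D(x)$ is safe.

We use a theorem of Dinur, Regev and Smyth. A colouring of a hypergraph is required to leave no edge monochromatic.

**(F4)** [14] For each fixed $q\ge2$, there is a polynomial-time map from propositional formulas to 3-uniform hypergraphs which sends satisfiable formulas to 2-colourable hypergraphs, and unsatisfiable formulas to hypergraphs that are not $q$-colourable.

The link between this theorem and Olšák's identities is due to Barto, Bulín, Krokhin and Opršal [3]. The next lemma adapts their construction. Write $F(I,x)$ for the set of values that $x$ takes in solutions of $I$.

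**Lemma 6.** *Fix $\Gamma$, a $\Gamma$-rigid set $L$ with $|L|\ge2$, and $b\in L$. From a formula $\phi$ one can construct in polynomial time an instance $I_b(\phi)$ over $\Gamma$, with a variable $x$ of domain $L$, such that*
$$F(I_b(\phi),x)=\begin{cases}L&\text{if }\phi\text{ is satisfiable,}\\ \{b\}&\text{otherwise.}\end{cases}$$

*Proof.* Let $\ell=|L|-1$, and let $\iota\in L^\ell$ list the elements of $L\setminus\{b\}$. Let $q$ be the number of functions $A\times A^\ell\times A^\ell\to A$. Apply (F4) to $\phi$ to obtain a hypergraph $H$. We may assume that $H$ has an edge and no isolated vertices.

For each edge $e=\{v_1,v_2,v_3\}$, create variables $g_e(p;Y_1,\dots,Y_6)$ for all $p\in A$ and $Y_i\in A^\ell$. The domain of each is the set of values occurring among its arguments. For each $R\in\Gamma$ and each list of $1+6\ell$ tuples of $R$, impose $R$ on the variables obtained by applying $g_e$ coordinatewise to the list. These domains and constraints say exactly that $g_e$ is the table of a conservative polymorphism.

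For all $p,Y,Z$, attach labels as follows:

- $g_e(p;Y,Y,Z,Z,Z,Y)$ receives the label $(v_1,p,Y,Z)$;
- $g_e(p;Y,Z,Y,Z,Y,Z)$ receives the label $(v_2,p,Y,Z)$;
- $g_e(p;Z,Y,Y,Y,Z,Z)$ receives the label $(v_3,p,Y,Z)$.

Identify variables that share a label. Also identify all the variables $g_e(b;\iota,\dots,\iota)$, and call the result $x$. Identified variables have equal domains, and $\mathcal D(x)=L$.

Giving every variable its first argument $p$ is a solution. Thus $b\in F(I_b(\phi),x)$ in all cases.

Suppose that $\phi$ is satisfiable. Colour $H$ with two colours named $Y$ and $Z$, and fix $j\in\{1,\dots,\ell\}$. For each edge $e$, the colours of $v_1,v_2,v_3$ form a non-constant triple. This is the triple displayed by the three expressions in (1) at some position $i$. Give $g_e(p;Y_1,\dots,Y_6)$ the $j$th entry of $Y_i$.

Each table is now a projection, so all constraints hold. A variable labelled $(v,p,Y,Z)$ receives the $j$th entry of $Y$ or of $Z$, according to the colour of $v$, and every $g_e(b;\iota,\dots,\iota)$ receives $\iota_j$. The identifications are therefore respected, and we have a solution with $x=\iota_j$. Hence $F(I_b(\phi),x)=L$.

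Conversely, suppose that some solution has $x\ne b$. Colour each vertex $v$ by the function sending $(p,Y,Z)$ to the value of the variable labelled $(v,p,Y,Z)$. If an edge $e$ were monochromatic, its table $g_e$ would satisfy (1). It would be a balanced polymorphism with $\hat g_e(b;\iota)\neq b$, contradicting the rigidity of $L$. So $H$ is $q$-colourable, and $\phi$ is satisfiable. $\square$

Lemma 6 shows that it is hard to decide whether a specified value can be eliminated. To defeat an algorithm that chooses its own value, we combine $|L|$ copies of the construction. We then prune a self-reduction tree, as in work on membership-comparable sets [1,5,24].

**Theorem 4.** *Let $\Gamma$ be a finite language and let $L\subseteq A$ with $|L|\ge2$. If $L$ is not $\Gamma$-rigid, then $\mathrm{Elim}(\Gamma,L)$ is solvable in polynomial time. If $L$ is $\Gamma$-rigid, then it is NP-hard under Turing reductions, and so is not solvable in polynomial time unless P = NP.*

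*Proof.* If $L$ is not rigid, Algorithm 2 removes a value from $\mathcal D(x)$. The reduced instance is still satisfiable, so some solution of the input avoids that value.

Now let $L$ be rigid. Given formulas $\psi_b$, one for each $b\in L$, put
$$\phi_b=\bigvee_{c\in L\setminus\{b\}}\psi_c .$$
Take disjoint copies of the instances $I_b(\phi_b)$ and identify their distinguished variables. The resulting instance $I$ satisfies
$$F(I,x)=\bigcap_{b\in L}F(I_b(\phi_b),x).$$

Suppose that $\psi_b$ is the only satisfiable formula among those given. Then $\phi_b$ is unsatisfiable and every other $\phi_c$ is satisfiable. Hence $F(I,x)=\{b\}$: the instance is satisfiable, and a solver for $\mathrm{Elim}(\Gamma,L)$ cannot name $b$.

We can therefore run the solver on $I$ and discard the formula whose index it names. This does not change whether at least one formula is satisfiable. If none is satisfiable, then $I$ is not a legal input, but discarding any formula is harmless. So if the solver fails to return an element of $L$ within its time bound, we discard an arbitrary formula.

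To decide a formula $\psi$, maintain a list of its restrictions, initially $\psi$ alone. For each propositional variable in turn, replace every member by its two restrictions on that variable. While the list has at least $|L|$ members, apply the procedure above to $|L|$ of them. The list always has fewer than $2|L|$ members, and it contains a satisfiable formula exactly when $\psi$ is satisfiable. When all variables have been assigned, its members can be evaluated. This decides satisfiability in polynomial time. $\square$

**Corollary 1.** *Let $\Gamma$ be a finite language. Safe eliminations can reduce every domain of an instance over $\Gamma$ to size at most $\rho(\Gamma)$ in polynomial time. Suppose that $\rho(\Gamma)\ge2$, $\varepsilon>0$ and P ≠ NP. Then no polynomial-time algorithm making only safe eliminations reduces the product of the domain sizes of every $n$-variable instance over $\Gamma$ to at most $\rho(\Gamma)^{n-n^\varepsilon}$.*

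*Proof.* The first statement follows from Theorem 3. For the second, let $L$ be a largest rigid set. Let $I$ be the instance in the proof of Theorem 4, with $n_0$ variables besides $x$. Replace $x$ by $N$ copies, repeating each constraint on $x$ for every copy. Choose $N$, polynomial in $n_0$, so that $n=N+n_0$ satisfies $n^\varepsilon>n_0$.

If $F(I,x)=\{b\}$, the new instance is satisfiable and every solution gives $b$ to every copy. Safe eliminations then leave all domains non-empty and never remove $b$ from a copy. Since $N>n-n^\varepsilon$, an algorithm meeting the stated bound must remove some value from some copy. That value can serve as the solver's answer in the proof of Theorem 4, giving P = NP. $\square$

## 7 Discussion and Conclusion

Assuming P ≠ NP, we have determined, for every finite language with arbitrary domains, exactly which domains of size at least two can always be reduced in polynomial time: they are the non-rigid ones. Snakes of unbounded length, together with tests that remove values belonging to no solution, reduce all of them.

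Finding a longest sequence of snake substitutions is NP-hard [13], but the guarantee proved here does not depend on the order of eliminations. It also survives interleaving with other safe rules, since the proofs concern only the instance at which the algorithm stops. Cheaper rules such as SCSS can therefore be given priority.

For binary instances the result is informative even when no language is specified. Make the domains of the final instance disjoint, and take its own relations as $\Gamma$. By Theorems 2 and 4, every surviving domain with at least two values is NP-hard to reduce in instances assembled from copies of those constraints, with arbitrary domains.

Three questions remain. The first is whether the guarantee of Theorem 2 can be attained at a cost close to that of neighbourhood substitution. The second is to find the corresponding limit when values may be merged as well as eliminated; our lower bound does not cover merging. The third is to classify eliminations that preserve the optimum of a valued CSP.
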